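# Safe synthetic estimation of the complier average causal effect under one-sided noncompliance

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much an estimator of the complier average causal effect can gain over the instrumental variable (IV) estimator if it may never have a larger mean squared error (MSE). In the usual normal approximation, no gain is possible. We instead study the exact MSE, given that at least one subject is treated, in a randomized trial with one-sided noncompliance, the exclusion restriction, and no covariates.

We construct a convex combination of the IV and per-protocol estimators that is never worse than IV, for every finite-variance outcome distribution and every compliance effect, provided at least eight compliers are expected in the treatment arm. When there is no compliance effect and the control outcome is not constant, it removes a fraction of order $n^{-1/2}$ of the MSE.

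For outcomes with finitely many values, we determine the largest such gain that can be guaranteed near an interior law with no compliance effect. For convex combinations of the standard estimators its order is $n^{-1/2}$. Over all estimators it is $(\sqrt2/\pi+o(1))\,\kappa\sqrt{\log n/n}$, with an explicit constant $\kappa$.

## 1 Introduction

In many randomized trials, some subjects do not take the treatment they are offered. Comparing the arms as randomized then estimates the effect of the offer. The effect of the treatment among those who would accept it is the *complier average causal effect* (CACE), and its standard estimator is the IV estimator (Angrist et al., 1996). The per-protocol (PP) and as-treated (AT) estimators are usually less variable. They are biased when there is a *compliance effect*, that is, when compliers and never-takers have different mean outcomes without treatment.

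Synthetic estimators combine these candidates (Ginestet et al., 2015; Antonelli et al., 2017). Agniel, Han and Cefalu (2019) choose convex weights that minimize an estimate of the MSE, and they derive a first-order gain when all candidates are unbiased. In their first simulation design, the synthetic estimator had a smaller MSE than two-stage least squares at every compliance effect they tried. This raises two questions. Can a gain without any loss be guaranteed, and how large can it be?

The recent theory of combining estimators works in a normal limit experiment. There the unbiased estimator of a scalar is admissible, so any gain at zero bias forces a loss at some other bias (Oberst et al., 2022; Armstrong et al., 2025). The known improvements on IV estimators are of two kinds. Some use several dimensions: Hansen (2017) needs at least three endogenous regressors, and Andrews and Mikusheva (2026) need at least three instruments in a Gaussian limit experiment. Others improve the second term of an MSE expansion in the normal linear model, a relative gain of order $n^{-1}$ (Fuller, 1977; Morimune, 1978). For trials, Imbens and Rubin (1997) and Cheng et al. (2009) seek extra precision from the mixture structure of the control arm. None of these works gives an exact, distribution-free guarantee.

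In this paper we study the exact MSE in a trial with one-sided noncompliance, the exclusion restriction, and no covariates. We call an estimator *safe* on a class of laws if its MSE is at most that of IV at every law in the class with at least eight expected compliers in the treatment arm. Its *gain* is the fraction of the IV estimator's MSE that it removes. We prove the following.

1. An explicit synthetic estimator is safe on all laws with finite variance (Theorem 1). With no compliance effect and a nonconstant control outcome, its gain has order $n^{-1/2}$ (Theorem 2).
2. Suppose the outcome takes finitely many values, and consider a neighborhood of an interior law within the model of no compliance effect. No safe convex combination of IV, PP and AT can guarantee a gain of larger order there. No safe estimator of any form can guarantee more than $(\sqrt2/\pi+o(1))\kappa\sqrt{\log n/n}$ (Theorem 3).
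3. For a known finite set of outcome values, the last bound is attained, including its constant (Theorem 4). Convex weights therefore cost a factor of order $\sqrt{\log n}$.

The proofs draw on several classical ideas. Hodges and Lehmann (1952) and Bickel (1983) studied doing well at a point under a bound on the maximum risk, and Bickel's analysis for a normal mean includes small gains. Our first estimator joins a Fuller-type denominator to the limited translation rule of Efron and Morris (1971). Differential inequalities for the risk go back to Hodges and Lehmann (1951), and their second-order use to Levit (1980) and Bickel (1981). We also use the extremal property of Fejér's kernel among nonnegative band-limited functions. What makes these tools apply here is an exact risk identity for the IV ratio along an explicit path of laws, which leaves the model after a finite time.

Section 2 sets out the framework. Section 3 presents the safe synthetic estimator, and Section 4 determines the largest safe gain. Section 5 gives two examples and Section 6 concludes.

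## 2 Framework

### 2.1 Principal stratification and identifying assumptions

Subject $i$ has assignment $Z_i\in\{0,1\}$, treatment status $S_i=S_i(Z_i)\in\{0,1\}$, and outcome $Y_i=Y_i(Z_i,S_i)$. We make three assumptions throughout.

**Assumption 1 (Randomization).** The $n$ subjects are independent draws from one population, with potential outcomes of finite variance. Fixed numbers $n_1=p_1n$ and $n_0=p_0n$ are assigned at random to treatment and control. In asymptotic statements, $p_1=1-p_0\in(0,1)$ is fixed.

**Assumption 2 (Strong monotonicity).** $S_i(0)=0$, and $\pi_c=\Pr\{S_i(1)=1\}$ lies in $(0,1)$.

**Assumption 3 (Exclusion restriction).** $Y_i(z,s)=Y_i(s)$ for $z,s\in\{0,1\}$.

The CACE is $\theta=E[Y(1)-Y(0)\mid S(1)=1]$. We index treated compliers by $11$, never-takers in the treatment arm by $10$, and the control arm by $0$. These groups have outcome means $\mu_{11},\mu_{10},\mu_0$ and variances $\sigma_{11}^2,\sigma_{10}^2,\sigma_0^2$. Put
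$$q=1-\pi_c,\qquad r=q/\pi_c,\qquad u=\mu_{10}-\mu_0 .$$
The control arm is a mixture of compliers and never-takers, so $\theta=\mu_{11}-\mu_0+ru$. There is no compliance effect exactly when $u=0$.

### 2.2 Candidate CACE estimators

Let $M\sim\mathrm{Binomial}(n_1,\pi_c)$ be the number of treated subjects, and put $L=n_1-M$ and $\hat\pi_c=M/n_1$. Let $\hat u=\bar Y_{10}-\bar Y_0$, with $\hat u=0$ if $L=0$. For $M\ge1$,
$$\hat\theta_{\rm PP}=\bar Y_{11}-\bar Y_0,\qquad \hat\theta_{\rm IV}=\hat\theta_{\rm PP}+\frac LM\hat u,\qquad \hat\theta_{\rm AT}=\hat\theta_{\rm PP}-\frac{L}{n_0+L}\hat u .$$
Without covariates, two-stage least squares equals $\hat\theta_{\rm IV}$, and principal-score weighting gives $\hat\theta_{\rm PP}$.

We call an estimator *synthetic* if it is a convex combination of these three candidates. The weights may depend on the data in any way, so the raw, shrunk and sample-free plug-in weights applied to the full-sample candidates are all covered. Every synthetic estimator satisfies
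$$(\hat\theta-\hat\theta_{\rm IV})\,\hat u\le0. \tag{1}$$

### 2.3 Safety and gain

The candidates are undefined when $M=0$. We therefore define the risk and the gain by
$$R(\hat\theta)=E[(\hat\theta-\theta)^2;\,M\ge1],\qquad G_n(\hat\theta)=1-R(\hat\theta)/R(\hat\theta_{\rm IV}).$$
Conditioning on $M\ge1$ gives the same comparisons. An estimator is **safe** on a class of laws if $R(\hat\theta)\le R(\hat\theta_{\rm IV})$ at every law in the class with $n_1\pi_c\ge8$.

The benchmark $R(\hat\theta_{\rm IV})$ is finite in this design, as (4) below shows. We use the notation
$$V_0=\frac{\pi_c\sigma_{11}^2+q\sigma_{10}^2}{p_1\pi_c^2}+\frac{\sigma_0^2}{p_0\pi_c^2},\qquad \omega^2=\frac{\sigma_{10}^2}{p_1q}+\frac{\sigma_0^2}{p_0},\qquad \nu=\frac{\sigma_{10}^2}{p_1}+\frac{\sigma_0^2}{p_0}.$$
When $u=0$, we have $nR(\hat\theta_{\rm IV})\to V_0$. The pair $\sqrt n(\hat\theta_{\rm IV}-\theta,\hat u)$ is then asymptotically centered normal, with variances $V_0$ and $\omega^2$ and covariance $\nu/\pi_c$.

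## 3 Safe synthetic estimation

### 3.1 The estimator

Let $\mathrm{soft}(x,t)=\mathrm{sign}(x)(|x|-t)_+$. Let $\hat s=\min_c n_0^{-1}\sum_{i:Z_i=0}|Y_i-c|$ be the mean absolute deviation of the control outcomes about their median. For $0\le\lambda\le2$, define
$$\hat\theta_{s,\lambda}=\hat\theta_{\rm PP}+\frac{L}{M+2}\,\mathrm{soft}\!\left(\hat u,\ \frac{\lambda\hat s}{\sqrt{nM}}\right). \tag{2}$$
This lies between $\hat\theta_{\rm PP}$ and $\hat\theta_{\rm IV}$, so it is synthetic.

**Theorem 1.** *Under Assumptions 1–3, if $n_1\pi_c\ge8$ and $0\le\lambda\le2$, then $R(\hat\theta_{s,\lambda})\le R(\hat\theta_{\rm IV})$. Moreover,*
$$R(\hat\theta_{s,0})\le R(\hat\theta_{\rm IV})-2q\sigma_0^2/n^2. \tag{3}$$

*Proof.* Replacing $Y$ by $-Y$ if necessary, assume $u\ge0$. Put
$$H=\frac LM,\quad A=\frac L{M+2},\quad B=\frac{\lambda A}{\sqrt{nM}},\quad T=\mathrm{soft}(A\hat u,B\hat s),\quad T'=A\hat u-B\hat s .$$
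Then $\hat\theta_{s,\lambda}-\theta=(\bar Y_{11}-\mu_{11})-(\bar Y_0-\mu_0)+(T-ru)$. Either $T=T'$ or $T'\le T\le0\le ru$. In both cases $|T-ru|\le|T'-ru|$.

Both $T$ and $T'$ are Lipschitz in each control outcome, with constant $(A+B)/n_0$. By the Efron–Stein inequality, their variances given the treatment arm are at most $(A+B)^2\sigma_0^2/n_0$. In particular, the conditional covariance of $T$ and $\bar Y_0$ is at most $(A+B)\sigma_0^2/n_0$ in absolute value.

Given $M$, the three groups are independent samples. With $\bar s=E\hat s\le\sigma_0$, we obtain for $M\ge1$
$$E[(\hat\theta_{s,\lambda}-\theta)^2\mid M]\le\frac{\sigma_{11}^2}{M}+\frac{A^2\sigma_{10}^2}{L}+\frac{(1+A+B)^2\sigma_0^2}{n_0}+\{(A-r)u-B\bar s\}^2, \tag{4}$$
where the second term is zero if $L=0$. The conditional MSE of $\hat\theta_{\rm IV}$ equals the right side with $(A,B)$ replaced by $(H,0)$. Since $A\le H$, it suffices to prove three inequalities:

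- (i) $n_0B^2+(1+A+B)^2\le(1+H)^2$ whenever $M\ge1$;
- (ii) $E[(A-r)B;\,M\ge1]\ge0$;
- (iii) $E[H^2-A^2-2r(H-A);\,M\ge1]\ge0$.

For (i) we may take $\lambda=2$. Then $H-A-B=(2A/M)(1-\sqrt{M/n})$, so
$$(1+H)^2-(1+A+B)^2\ge\frac{4A(1+A)}{M}\bigl(1-\sqrt{M/n}\bigr),\qquad n_0B^2=\frac{4p_0A^2}{M}.$$
Now $A/(1+A)\le L/n_1$, and the Cauchy–Schwarz inequality gives
$$\frac{p_0A}{1+A}+\sqrt{\frac Mn}\le\sqrt{\frac{p_0L}{n_1}}+\sqrt{\frac{p_1M}{n_1}}\le1 .$$
This proves (i).

For (ii) and (iii), let $w_m=\Pr(M=m)$. Remove $r$ with the identity $rw_{m+1}=w_m(n_1-m)/(m+1)$, and bound $(n_1-m)(n_1-m-1)$ by $(n_1-m)^2$ for $m\ge1$. Apart from the factors $\lambda/\sqrt n$ in (ii) and $4$ in (iii), each expectation is at least
$$\sum_{m\ge1}w_m(n_1-m)^2d_m-\tfrac13w_0n_1(n_1-1), \tag{5}$$
where, respectively,
$$d_m=\frac1{\sqrt m\,(m+2)^2}-\frac1{(m+1)^{3/2}(m+3)}\qquad\text{and}\qquad d_m=\frac{m+1}{m^2(m+2)^2}-\frac1{(m+1)^2(m+3)} .$$
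The first sequence is positive because
$$(m+1)^3(m+3)^2-m(m+2)^4=m^4+6m^3+14m^2+17m+9 .$$
The second is positive because $m(m+2)<(m+1)^2$. Both have $d_1>0.022$ and $d_2>0.005$.

Let $N=n_1\pi_c\ge8$. Since $n_1q\le n_1-2$,
$$\frac{w_1(n_1-1)^2}{w_0n_1(n_1-1)}=\frac{\pi_c(n_1-1)}q\ge N,\qquad \frac{w_2(n_1-2)^2}{w_0n_1(n_1-1)}=\frac{\pi_c^2(n_1-2)^2}{2q^2}\ge\frac{N^2}2 .$$
As $0.022\cdot8+0.005\cdot32>1/3$, the quantity (5) is positive. This proves (ii) and (iii).

Finally, let $\lambda=0$. By (4) and (iii), the reduction in risk is at least
$$\frac{\sigma_0^2}{n_0}E\left[\frac{4L}{M(M+2)};\,M\ge1\right]\ge\frac{4\sigma_0^2\,q\,(1-q^{n_1-1})}{3n_0n_1}.$$
Since $q^{n_1-1}\le e^{-7}$ and $n_0n_1\le n^2/4$, (3) follows. $\square$

Theorem 1 needs some condition on $n_1\pi_c$. Take $n_0=n_1\ge2$, and let the untreated outcome be $0$ for never-takers and $-1$ for compliers. For $\lambda=0$, (4) is an equality, and as $\pi_c\to0$ it equals $\sigma_{11}^2/M+1+\pi_c\{(1+A)^2/n_0-2(1+A)\}+O(\pi_c^2)$. The value $M=1$ then dominates the comparison, and there the term in braces is minimized only by the IV coefficient $H$.

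### 3.2 The gain when there is no compliance effect

At $u=0$, the Fuller-type rule $\hat\theta_{s,0}$ has gain $O(n^{-1})$, by (4). A threshold costs the square of its size where $u$ is large, but it gains in proportion to its size where $u=0$. Spending a margin of order $n^{-1}$ on a threshold therefore buys a gain of order $n^{-1/2}$.

**Theorem 2.** *Fix a law satisfying Assumptions 1–3 with $u=0$ and $\sigma_0>0$, and let $s=\min_cE(|Y-c|\mid Z=0)$. For $0<\lambda\le2$,*
$$\sqrt{n_1\pi_c}\;G_n(\hat\theta_{s,\lambda})\longrightarrow 2\lambda\sqrt{\frac2\pi}\,\frac{q\,s\,\nu}{\pi_c^2\,\omega V_0}>0 .$$

*Proof.* Let
$$D=\hat\theta_{s,\lambda}-\hat\theta_{\rm IV}=-(H-A)\hat u-\mathrm{sign}(\hat u)\min(A|\hat u|,B\hat s).$$
Let $(\xi_1,\xi_2)$ be the normal limit of $\sqrt n(\hat\theta_{\rm IV}-\theta,\hat u)$. We have $\hat s\to s$ in probability. Also $B$ and $H-A$ have order $n^{-1}$, while $\hat u$ has order $n^{-1/2}$. Hence $nD$ converges in distribution, jointly with that pair, to $-\lambda rs(p_1\pi_c)^{-1/2}\mathrm{sign}(\xi_2)$.

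The event $\hat\pi_c\notin[\pi_c/2,(1+\pi_c)/2]$ has exponentially small probability, and second moments given $M\ge1$ grow at most polynomially in $n$. So this event can be ignored. On its complement, $n|D|\le C(|\hat u|+n_0^{-1}\sum_{Z_i=0}|Y_i|)$, and the right side converges in $L^2$. As $\sqrt n(\hat\theta_{\rm IV}-\theta)$ is bounded in $L^2$, its product with $nD$ is uniformly integrable. Therefore
$$n^{3/2}\{R(\hat\theta_{\rm IV})-R(\hat\theta_{s,\lambda})\}\to\frac{2\lambda rs}{\sqrt{p_1\pi_c}}E[\xi_1\,\mathrm{sign}(\xi_2)]=\frac{2\lambda rs}{\sqrt{p_1\pi_c}}\sqrt{\frac2\pi}\frac{\nu}{\pi_c\omega}.$$
Dividing by $nR(\hat\theta_{\rm IV})\to V_0$ gives the result. $\square$

## 4 Asymptotic behavior of safe estimators

**Assumption 4 (Finite outcome set).** The outcome takes values in a known finite set $\mathcal Y\subset\mathbb R$ with at least two elements.

An estimator that is safe on all finite-variance laws is safe on the laws supported by $\mathcal Y$. The limits proved below therefore apply to it as well.

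### 4.1 Least favorable paths

The law of the data is described by the vector $P=(a_y,b_y,c_y)_{y\in\mathcal Y}$, where
$$a_y=\Pr(S=0,Y=y\mid Z=1),\quad b_y=\Pr(Y=y\mid Z=0),\quad c_y=\Pr(S=1,Y=y\mid Z=1).$$
Let $\hat P$ be the vector of sample proportions. We use three sets of laws.

- $\mathcal S$ contains all $P$ with positive entries. On it, $\theta,u,\nu,\omega$ are smooth functions given by the formulas of Section 2.
- $\mathcal P$ is the model. It contains all $P$ with $0<\pi_c<1$ and $a_y\le b_y$ for every $y$, with zero entries allowed. These are exactly the laws that Assumptions 1–4 can generate, since $(b_y-a_y)/\pi_c$ is the law of $Y(0)$ for compliers (Balke and Pearl, 1997; Imbens and Rubin, 1997).
- $\mathcal N=\{P\in\mathcal S: u=0,\ a_y<b_y\text{ for all }y\}$ contains the interior laws with no compliance effect.

For $P\in\mathcal S$, let $\Psi(t)=\sum_yb_ye^{-ty/p_0}$, and define a path $P^t$ by
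$$a_y(t)=a_ye^{ty/p_1}\Psi(t)^{p_0/p_1},\qquad b_y(t)=\frac{b_ye^{-ty/p_0}}{\Psi(t)},\qquad c_y(t)=\pi_c(t)\frac{c_ye^{ty/p_1}}{\sum_{y'}c_{y'}e^{ty'/p_1}},$$
where $\pi_c(t)=1-\sum_ya_y(t)$. The path is defined on the largest interval around $0$ where $\pi_c(t)>0$. Differentiation gives
$$\frac{\dot a_y}{a_y}=\frac{y-\mu_0}{p_1},\qquad\frac{\dot b_y}{b_y}=-\frac{y-\mu_0}{p_0},\qquad\frac{\dot c_y}{c_y}=\frac{y-\theta-\mu_0}{p_1}, \tag{6}$$
with $\mu_0$ and $\theta$ evaluated at $P^t$. The paths are thus the flow of a smooth vector field $v$ on $\mathcal S$. We write $\mathcal D$ for differentiation along $v$.

Along a path, the never-taker law is exponentially tilted upward and the control law downward. Hence $\mathcal Du=\nu>0$, and $\mathcal N$ is a smooth hypersurface.

**Lemma 1.** *For $P\in\mathcal N$, the equation*
$$\Gamma(t):=\max_y\Bigl\{(a_y/b_y)^{p_1}\sum_{y'}b_{y'}e^{t(y-y')/p_0}\Bigr\}=1$$
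*has exactly two roots $t_-<0<t_+$, which are continuous in $P$. The path is defined on $[t_-,t_+]$, and $P^t\in\mathcal P$ if and only if $t_-\le t\le t_+$.*

*Proof.* The function $\Gamma$ is convex in $t$ and jointly continuous in $(P,t)$. It is less than $1$ at $t=0$ and tends to infinity in both directions. This gives the roots and their continuity. The expression in braces equals $\{a_y(t)/b_y(t)\}^{p_1}$, so the inequalities $a_y(t)\le b_y(t)$ all hold exactly on $[t_-,t_+]$.

On that interval, $\pi_c(t)=\sum_y\{b_y(t)-a_y(t)\}\ge0$. Equality would force $a(t)=b(t)$. But the means of these two tilted laws agree only at $t=0$, where $\pi_c>0$. $\square$

For $P\in\mathcal N$, define the positive continuous functions
$$\tau_-=\int_{t_-}^0\pi_c(t)^2dt,\qquad\tau_+=\int_0^{t_+}\pi_c(t)^2dt,\qquad \kappa(P)=\frac{\nu}{\omega V_0}\left(\frac1{\tau_-}+\frac1{\tau_+}\right). \tag{7}$$

On $\{M\ge1\}$, any estimator can be written as $\hat\theta=\hat\theta_{\rm IV}+\hat\pi_cF/n$ for some statistic $F$. Set $F=0$ when $M=0$.

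**Lemma 2.** *For every $n$ and every $P\in\mathcal S$,*
$$n^2\{R(\hat\theta)-R(\hat\theta_{\rm IV})\}=E_P[\hat\pi_c^2F^2]+2\,\mathcal D\,E_P[F].$$

*Proof.* By (6), the score of the sample along the path is
$$\frac1{p_1}\sum_{Z_i=1}(Y_i-\theta S_i-\mu_0)-\frac1{p_0}\sum_{Z_i=0}(Y_i-\mu_0).$$
When $M\ge1$, this equals $n\hat\pi_c(\hat\theta_{\rm IV}-\theta)$. So $\mathcal DE[F]=nE[\hat\pi_cF(\hat\theta_{\rm IV}-\theta);M\ge1]$. Now expand the square in $R(\hat\theta)$. $\square$

**Lemma 3.** *Let $\hat\theta_n$ be safe on $\mathcal P$, let $K\subset\mathcal N$ be compact, and let $\epsilon_n\to0$. Uniformly over $Q\in K$ and $|t|\le\epsilon_n$,*
$$-2/\tau_+(Q)-o(1)\le E_{Q^t}[F]\le2/\tau_-(Q)+o(1).$$

*Proof.* The laws $Q^t$ with $Q\in K$ and $t_-\le t\le t_+$ form a compact subset of $\mathcal S\cap\mathcal P$. On it, $n_1\pi_c\ge8$ for large $n$, and $E[\hat\pi_c^{-2};M\ge1]\to\pi_c^{-2}$ uniformly.

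Let $m(t)=E_{Q^t}F$. By the Cauchy–Schwarz inequality, $m^2\le E[\hat\pi_c^2F^2]\,E[\hat\pi_c^{-2};M\ge1]$. Safety and Lemma 2 then give
$$2m'(t)\le-\{1-o(1)\}\,\pi_c(t)^2m(t)^2\qquad(t_-\le t\le t_+).$$
If $m(t)<0$, then $m$ stays negative on $[t,t_+]$. Integrating the derivative of $1/m$ yields
$$0>\frac1{m(t_+)}\ge\frac1{m(t)}+\frac{1-o(1)}2\int_t^{t_+}\pi_c^2 .$$
This is the lower bound. If $m(t)>0$, integrate over $[t_-,t]$ instead. $\square$

In the normal limit experiment the path is a whole line and $\tau_\pm=\infty$. The same argument then forces $m=0$, which is the classical proof of admissibility.

### 4.2 The limit on the gain

We write $G_n(\hat\theta;P)$ for the gain at $P$. Put $\ell=\log n$. The notation $\tilde O(x_n)$ stands for a quantity uniformly bounded by $x_n$ times a fixed power of $\ell$.

**Theorem 3.** *Under Assumptions 1–4, let $\hat\theta_n$ be safe on $\mathcal P$ and let $P_*\in\mathcal N$. There are laws $P_n\in\mathcal N$ with $P_n\to P_*$ such that*
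$$G_n(\hat\theta_n;P_n)\le\Bigl\{\frac{\sqrt2}{\pi}\kappa(P_*)+o(1)\Bigr\}\sqrt{\frac{\log n}n}.$$
*If the estimators are also synthetic, then $G_n(\hat\theta_n;P_n)\le\{2\sqrt e\,\kappa(P_*)+o(1)\}/\sqrt n$.*

By Lemma 2, the gain is controlled by the slope of $E[F]$ along a path. Lemma 3 bounds the total drop of $E[F]$. It remains to bound how sharply that drop can be concentrated at $u=0$.

*Proof.* Evaluate $\nu,\omega,V_0,\tau_\pm$ at $P_*$, and put $J=2/\tau_-+2/\tau_+$.

*Step 1: a local family.* Give the tangent space of $\mathcal S$ at $P_*$ the Fisher inner product $\langle g,g'\rangle=\sum_jp_{z(j)}g_jg'_j/P_{*j}$, where $z(j)$ is the arm containing cell $j$. Under $P_*$, the vector $W=\sqrt n(\hat P-P_*)$ has identity covariance in this inner product.

The gradient of $u$ is therefore $\omega g_1$ for a unit vector $g_1$. Since $\mathcal Du=\nu$, we have $(\omega/\nu)v(P_*)=g_1+g_2$ with $g_2\perp g_1$. Choose a smooth curve $Q(\cdot)$ in $\mathcal N$ with $Q(0)=P_*$ and $Q'(0)=g_2$. For $|h|\le\ell^5$ and $|x|\le\ell^3$, set
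$$P_{h,x}=\Bigl[Q\Bigl(\frac{x-h}{\sqrt n}\Bigr)\Bigr]^{t},\qquad t=\frac{\omega h}{\nu\sqrt n}.$$
For large $n$ these laws lie in $\mathcal P$, and $P_{0,x}\in\mathcal N$. On this family, $\partial:=\partial_h+\partial_x$ equals $\omega(\nu\sqrt n)^{-1}\mathcal D$.

The law $P_{h,x}$ is a fixed smooth function of $(h,x)/\sqrt n$, with partial derivatives $g_1$ and $g_2$ at the origin. Let $\Lambda_{h,x}$ be the likelihood ratio of the sample against $P_*$, and let $U_i=\langle g_i,W\rangle$. On the event $\mathcal A=\{\|W\|\le\ell^4\}$, Taylor expansion of the multinomial likelihood gives
$$\log\Lambda_{h,x}=hU_1-\tfrac12h^2+xU_2-\tfrac12\|g_2\|^2x^2+\tilde O(n^{-1/2}). \tag{8}$$
The first derivatives of the remainder in $h$ and $x$ are also $\tilde O(n^{-1/2})$.

*Step 2: consequences of safety.* Let $m(h,x)=E_{h,x}F$ and $\Delta=-\partial m$. At $P_{h,x}$, Lemma 2 reads
$$0\le n^2\{R(\hat\theta_{\rm IV})-R(\hat\theta_n)\}=\frac{2\nu\sqrt n}{\omega}\Delta(h,x)-E_{h,x}[\hat\pi_c^2F^2]. \tag{9}$$
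In particular, $\Delta\ge0$. A bar will denote the average over $|x|\le\ell^3$. Let $x_n$ minimize $\Delta(0,\cdot)$ on that interval, and put $P_n=P_{0,x_n}$. Since $nR(\hat\theta_{\rm IV})\to V_0$ along $P_n$, (7) and (9) give
$$G_n(\hat\theta_n;P_n)\le\frac{4\kappa(P_*)+o(1)}{\sqrt n}\cdot\frac{\bar\Delta(0)}J. \tag{10}$$

We next record crude bounds. On $\{M\ge1\}$ we have $|F|\le n^2|\hat\theta_n-\hat\theta_{\rm IV}|$, so safety implies $E_{h,x}F^2=O(n^3)$. The scores in $h$ and $x$ are bounded by $O(\sqrt n)$, so $\Delta=O(n^2)$.

Let $w(h)=\exp\{-h^2/(2\ell^2)\}$. For $|h|>\ell^2$, $w(h)$ is smaller than every power of $1/n$. For $|h|\le\ell^2$, so is $\Pr_{h,x}(\mathcal A^c)$, by Hoeffding's inequality. Thus, uniformly,
$$w(h)\Delta(h,x)=-E_{P_*}[F1_{\mathcal A}\,w(h)\,\partial\Lambda_{h,x}]+O(n^{-1}). \tag{11}$$

The rectangle $|h|\le\ell^2$, $|x|\le\ell^3$ is a union of segments on which $x-h$ is constant. That constant ranges over an interval of length $2\ell^3+2\ell^2$. Along each segment, $\int\Delta\,dh$ is a drop in $m$, which is at most $J+o(1)$ by Lemma 3. From now on, integrals and sums in $h$ are over $|h|\le\ell^5$. We have shown that
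$$\int w(h)\bar\Delta(h)\,dh\le J+o(1). \tag{12}$$

Put $I_x=\int w(h)\Lambda_{h,x}\,dh$. On $\mathcal A$, $\hat\pi_c$ is bounded away from zero. So (9) and (12) give $\overline{E_{P_*}[F^21_{\mathcal A}I_x]}=O(\sqrt n)$. Since $E_{P_*}I_x=O(\ell)$, the Cauchy–Schwarz inequality gives
$$\overline{E_{P_*}[|F|1_{\mathcal A}I_x]}=\tilde O(n^{1/4}). \tag{13}$$

*Step 3: arbitrary estimators.* Fix $0<\epsilon<1/2$. Let $\Omega^2=(\frac12+\epsilon)\ell$ and $\delta=2\pi/\Omega$. Fix $x$ and a sample in $\mathcal A$. By (8),
$$w\Lambda_{h,x}=\phi(h)\{1+\tilde O(n^{-1/2})\},\qquad w\,\partial\Lambda_{h,x}=\phi(h)\{\gamma-h+\tilde O(n^{-1/2})\}.$$
Here $\gamma=U_1+U_2-\|g_2\|^2x$, and $\phi$ is a positive multiple of the normal density with variance $\varsigma^2=(1+\ell^{-2})^{-1}$ and mean $\varsigma^2U_1$. As $|U_1|\le\ell^4$, the range $|h|>\ell^5$ contributes a negligible fraction to sums and integrals against $\phi$.

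The Fourier transform of $\phi(h)(\gamma-h)$ at frequency $\xi$ has modulus at most $(|\gamma|+|U_1|+|\xi|)e^{-\varsigma^2\xi^2/2}\int\phi$. Also $e^{-\varsigma^2\Omega^2/2}=O(n^{-1/4-\epsilon/2})$, and $\delta\sum_{h\in\delta\mathbb Z}\phi(h)\le2\int\phi$ for large $n$. Poisson summation therefore gives
$$\delta\sum_{h\in\delta\mathbb Z}w(h)\,\partial\Lambda_{h,x}-\int w(h)\,\partial\Lambda_{h,x}\,dh=\tilde O(n^{-1/4-\epsilon/2})\,I_x .$$
Multiply by $-F1_{\mathcal A}$, take expectations under $P_*$, and average over $x$. By (11)–(13) and $\Delta\ge0$,
$$\delta\bar\Delta(0)\le\delta\sum_{h\in\delta\mathbb Z}w(h)\bar\Delta(h)=\int w\bar\Delta\,dh+o(1)\le J+o(1).$$
By (10), the gain at $P_n$ is at most $\{2\kappa(P_*)/\pi+o(1)\}\Omega/\sqrt n$. The laws $P_n$ do not depend on $\epsilon$, so letting $\epsilon\downarrow0$ proves the first claim.

*Step 4: synthetic estimators.* By (1), $F\hat u\le0$. On $\mathcal A$, $\sqrt n\,\hat u/\omega=U_1+\tilde O(n^{-1/2})$. Hence $FU_1\le0$ unless $U_1=\tilde O(n^{-1/2})$. In both cases,
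$$-FU_1\le-F\sinh U_1+\tilde O(n^{-1/2})|F| .$$
For $|h|\le1$ we have $\Lambda_{h,x}\le CI_x$ on $\mathcal A$, because $\phi(h)\le C\int\phi$. So (8) gives
$$\partial_h\Lambda_{0,x}=U_1\Lambda_{0,x}+\tilde O(n^{-1/2})I_x,\qquad\Lambda_{1,x}-\Lambda_{-1,x}=\frac{2}{\sqrt e}\sinh(U_1)\Lambda_{0,x}+\tilde O(n^{-1/2})I_x .$$
Combine these relations, take expectations, and average over $x$. The event $\mathcal A^c$ is negligible as in (11). By (13) and Lemma 3,
$$-\overline{\partial_hm}(0)\le\tfrac{\sqrt e}2\{\bar m(-1)-\bar m(1)\}+o(1)\le\tfrac{\sqrt e}2J+o(1).$$
Since $m$ is bounded, $\overline{\partial_xm}(0)=O(\ell^{-3})$. Thus $\bar\Delta(0)\le\sqrt e\,J/2+o(1)$, and (10) proves the second claim. $\square$

### 4.3 Attaining the limit

**Theorem 4.** *Under Assumptions 1–4, there is one sequence of estimators $\hat\theta_n$, each safe on $\mathcal P$, such that for every compact $K\subset\mathcal N$,*
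$$\liminf_{n\to\infty}\ \sqrt{\frac n{\log n}}\ \inf_{P\in K}\frac{G_n(\hat\theta_n;P)}{\kappa(P)}\ge\frac{\sqrt2}\pi .$$

The construction follows the extreme solutions of the differential inequality in Lemma 3 on the two sides of $\mathcal N$. It switches from one to the other as quickly as Step 3 above allows.

*Proof.* First fix a compact $K\subset\mathcal N$ and $0<\epsilon<1/8$.

*Step 1: the two branches.* Since $\mathcal Du>0$, the map $(Q,t)\mapsto Q^t$, with $Q\in\mathcal N$, is a diffeomorphism onto an open set $\mathcal O\subset\mathcal S$. On $\mathcal O$ put $\tau=\int_0^t\pi_c(t')^2dt'$, so that $\mathcal D\tau=\pi_c^2$.

Choose a smooth, compactly supported $\chi:\mathcal N\to[0,1]$ that equals $1$ on $K$. Choose smooth functions $\bar\tau_\pm$ on $\mathcal N$ with $\tau_\pm<\bar\tau_\pm<(1+\epsilon)\tau_\pm$. Extend all three to $\mathcal O$ as constants along paths. The set
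$$\mathcal T=\{Q^t:Q\in\operatorname{supp}\chi,\ t_-\le t\le t_+\}$$
is compact. Let $\psi_1\ge0$ be smooth, equal to $1$ near $\mathcal T$, and compactly supported in the part of $\mathcal O$ where $-\bar\tau_-<\tau<\bar\tau_+$. Define
$$f_-=\frac{2\chi\psi_1}{\bar\tau_-+\tau},\qquad f_+=-\frac{2\chi\psi_1}{\bar\tau_+-\tau},\qquad f=f_--f_+\ge0,$$
and extend these functions by zero.

On $\mathcal T$, we have $\pi_c^2f_\pm^2+2\mathcal Df_\pm=4\pi_c^2(\chi^2-\chi)/(\bar\tau_\pm\mp\tau)^2$. By Lemma 1, $f_\pm$ vanish near every other point of $\mathcal P$. Hence
$$\pi_c^2f_\pm^2+2\mathcal Df_\pm\le0\ \text{ on }\mathcal P\cap\mathcal S,\qquad f\ge\frac{2/\tau_-+2/\tau_+}{1+\epsilon}\ \text{ on }K. \tag{14}$$

*Step 2: the switch.* Take a smooth even real function $\varphi$, supported in $[-\frac12,\frac12]$, with $\int\varphi^2=1$ and $(\int\varphi)^2\ge1-\epsilon$. Then
$$k(z)=\frac1{2\pi}\Bigl|\int\varphi(\xi)e^{i\xi z}d\xi\Bigr|^2$$
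is nonnegative, and $k(0)\ge(1-\epsilon)/(2\pi)$. Let $\Omega^2=(\frac12-4\epsilon)\ell$, and define $\Xi$ by $\Xi(-\infty)=0$ and
$$\Xi'(z)=\frac1{2\pi}\int(\varphi*\varphi)(\xi/\Omega)\,e^{\xi^2/2}e^{i\xi z}\,d\xi .$$
Then $\Xi(+\infty)=(\varphi*\varphi)(0)=1$. For a standard normal variable $\xi_0$,
$$E\,\Xi'(z+\xi_0)=\Omega k(\Omega z)\ge0. \tag{15}$$
Repeated integration by parts shows that, for every fixed $j$, each of
$$\Xi(z)-1\{z>0\},\quad\Xi'(z),\quad\Xi''(z)\qquad\text{is}\quad\tilde O(n^{1/4-2\epsilon})(1+|z|)^{-j}. \tag{16}$$

Let $\psi_2\ge0$ be smooth, compactly supported in $\mathcal S$, and equal to $1$ near $\operatorname{supp}\psi_1$. With $\zeta=u/\omega$, put
$$\Phi_1=f_--f\,\Xi(\sqrt n\,\zeta),\qquad\Phi_2=n^{-\epsilon}\psi_2\tanh(n^{1/2-\epsilon}u),$$
both extended by zero outside $\mathcal S$. Let $F=\Phi_1(\hat P)-\Phi_2(\hat P)$ and $\tilde\theta=\hat\theta_{\rm IV}+\hat\pi_cF/n$. The term $\Phi_2$ will absorb the approximation errors near $\mathcal N$. Write
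$$\mathcal E_n(P)=n^2\{R(\tilde\theta)-R(\hat\theta_{\rm IV})\}.$$

Let $\rho_0>0$ be a lower bound for all entries on $\operatorname{supp}\psi_2$. Let $\mathcal C\supset K$ be the compact set of laws in $\mathcal P$ whose entries are all at least $\rho=4^{-2/\rho_0}$.

*Step 3: the risk on $\mathcal C$.* All bounds in this step are uniform over $P\in\mathcal C$. For a smooth function $\Phi$,
$$\mathcal D\,E_P\Phi(\hat P)=E_P[\nabla\Phi(\hat P)\cdot v(P)]+O\Bigl(n^{-1}E_P\sup_{|P'-\hat P|\le C/n}\|\nabla^2\Phi(P')\|\Bigr). \tag{17}$$
To see this, differentiate the product measure. The result is $\sum_i\sum_jv_j(P)E\Phi(\hat P^{i\to j})$, where $\hat P^{i\to j}$ moves subject $i$ to cell $j$ of the same arm. Expand around $\hat P$, and use that the entries of $v$ sum to zero in each arm.

The functions $\Phi_1,\Phi_2$ and their first two derivatives are bounded by powers of $n$. By Hoeffding's inequality, the event $|\hat P-P|>\ell/\sqrt n$ contributes negligibly to all expectations below.

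Let $z=\sqrt n\,\zeta(P)$. Call $P$ *central* if $|z|\le n^\epsilon$ and $P$ is within $2\ell/\sqrt n$ of $\operatorname{supp}\psi_1$.

Consider $\Phi_2$ first. We have $\Phi_2=o(1)$ and $\|\nabla^2\Phi_2\|=o(n)$. Also
$$\nabla\Phi_2(\hat P)\cdot v(P)=n^{1/2-2\epsilon}\psi_2(\hat P)\operatorname{sech}^2(n^{1/2-\epsilon}\hat u)\{\nu+o(1)\}+o(1).$$
By (17), for some $c>0$,
$$\mathcal DE\Phi_2(\hat P)\ge-o(1)\ \text{ on }\mathcal C,\qquad\mathcal DE\Phi_2(\hat P)\ge c\,n^{1/2-2\epsilon}\ \text{ for central }P. \tag{18}$$

Suppose $P$ is not central, and consider the ball of radius $2\ell/\sqrt n$ around $P$. Either $\Phi_1$ and $f_\pm$ all vanish on this ball, or $\sqrt n\,\zeta$ has constant sign and modulus at least $n^\epsilon/2$ there. By (16), $\Phi_1$ and its first two derivatives agree on the ball with those of $f_-$ or of $f_+$, up to $o(1)$. Lemma 2, (14), (17) and (18) give
$$\mathcal E_n(P)\le\pi_c^2f_\pm^2+2\mathcal Df_\pm+o(1)\le o(1).$$

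Suppose $P$ is central. By (16), $EF^2=\tilde O(n^{1/2-4\epsilon})$ and $\|\nabla^2\Phi_1\|=O(n^{5/4})$. Let $X_n=\sqrt n\,\nabla\zeta(P)\cdot(\hat P-P)$. Since $\sqrt n\,\zeta(\hat P)=z+X_n+\tilde O(n^{-1/2})$,
$$\nabla\Phi_1(\hat P)\cdot v(P)=-\sqrt n\,f(P)\,\mathcal D\zeta(P)\,\Xi'(z+X_n)+O(n^{1/4}).$$
The variable $X_n$ is a sum of $n$ independent centered terms of size $O(n^{-1/2})$. Its variance is $1+O(|u|)=1+O(n^{\epsilon-1/2})$. By the Berry–Esseen theorem, its distribution function is uniformly within $O(n^{\epsilon-1/2})$ of the standard normal one. As $\int|\Xi''|=\tilde O(n^{1/4-2\epsilon})$, (15) gives
$$E\,\Xi'(z+X_n)=\Omega k(\Omega z)+O(n^{-1/4}).$$
The errors $\tilde O(n^{1/2-4\epsilon})$ and $O(n^{1/4})$ in $\mathcal E_n$ are both of smaller order than the margin in (18). So for large $n$,
$$\mathcal E_n(P)\le-2\sqrt n\,f(P)\,\mathcal D\zeta(P)\,\Omega k(\Omega z)\le0, \tag{19}$$
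where we used $\mathcal D\zeta=\nu/\omega+O(|u|)>0$.

*Step 4: the rest of the model.* Let $P\in\mathcal P\setminus\mathcal C$ have smallest entry $\alpha<\rho$, in an arm of size $n'$. The event $F\ne0$ requires that cell to have sample proportion at least $\rho_0$. For large $n$, its probability is at most
$$2^{n'}\alpha^{\rho_0n'}\le2^{-n'}\alpha^3 .$$
On that event, $\hat\theta_{\rm IV}$ and $F/n$ are uniformly bounded. Also $|\theta|$ is at most the diameter of $\mathcal Y$. Since $q\sigma_0^2\ge c\alpha^3$ for a constant $c>0$, we get $\mathcal E_n(P)\le o(1)\,q\sigma_0^2$. By Step 3 the same bound holds on $\mathcal C$, so it holds uniformly on $\mathcal P$.

Now set
$$\hat\theta_n=(1-\epsilon)\tilde\theta+\epsilon\,\hat\theta_{s,0}.$$
By convexity of the risk and (3), $\hat\theta_n$ is safe on $\mathcal P$ for all large $n$. Every $P\in K$ is central with $z=0$. So (14) and (19) give, uniformly on $K$,
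$$G_n(\hat\theta_n;P)\ge\{1-o(1)\}\frac{(1-\epsilon)^2}{1+\epsilon}\cdot\frac{2\kappa(P)}\pi\sqrt{\frac{(1/2-4\epsilon)\log n}n}.$$

Finally, take increasing compact sets $K_j$ whose relative interiors cover $\mathcal N$, and take $\epsilon_j\downarrow0$. Use the construction for $(K_j,\epsilon_j)$ with $j=j(n)\to\infty$ slowly enough. Use $\hat\theta_{\rm IV}$ for the finitely many $n$ before the first construction is safe. $\square$

**Corollary 1.** *Under Assumptions 1–4, let $\mathcal U$ be a nonempty, relatively open subset of $\mathcal N$ with compact closure in $\mathcal N$. Then*
$$\sup_{\hat\theta\text{ safe on }\mathcal P}\ \inf_{P\in\mathcal U}G_n(\hat\theta;P)=\Bigl\{\frac{\sqrt2}\pi\inf_{\mathcal U}\kappa+o(1)\Bigr\}\sqrt{\frac{\log n}n}.$$
*If the supremum is restricted to synthetic estimators, then for large $n$ it lies between two positive multiples of $n^{-1/2}$.*

*Proof.* For the upper bounds, apply Theorem 3 to a nearly maximizing sequence at each $P_*\in\mathcal U$. The first lower bound is Theorem 4. The second follows from Theorems 1 and 2. Outcomes are bounded here, so the proof of Theorem 2 applies along any sequence of laws converging in $\mathcal N$, and its conclusion is uniform on the closure of $\mathcal U$. $\square$

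## 5 Examples

We evaluate the constants in two trials with equal arms and no compliance effect. The numbers are leading terms of the formulas above and do not come from simulation.

**Normal outcomes.** Suppose the three groups have normal outcomes with a common variance. Theorem 2 gives
$$G_n(\hat\theta_{s,2})\sim\frac4\pi\,q\sqrt{\frac{2q}{1+q}}\ \frac1{\sqrt{n_1\pi_c}}.$$
For $n=500$ and $\pi_c=0.3$, the right side is about $9\%$. By Theorem 1, at this sample size and compliance rate, no compliance effect and no other finite-variance outcome distribution can make the estimator worse than IV.

**Binary outcomes.** Suppose the three groups have success probability $1/2$. Then $\pi_c(t)=1-q\cosh^2t$ and $t_+=-t_-=\frac12\log(2q^{-1/2}-1)$. Hence
$$\kappa=2\pi_c^2\sqrt{\frac{2q}{1+q}}\ \Bigl\{\int_0^{t_+}(1-q\cosh^2t)^2dt\Bigr\}^{-1}.$$
This is about $5.8$ at $\pi_c=1/2$, and it is asymptotic to $4/\pi_c$ as $\pi_c\to0$. The constant thus grows without bound as compliance falls. Agniel et al. (2019) likewise saw the largest benefit from synthetic estimation at low compliance.

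## 6 Conclusion

In a trial with one-sided noncompliance and the exclusion restriction, a synthetic estimator can borrow from the PP estimator without ever losing to IV, once eight compliers are expected in the treatment arm. The estimator (2) does this without resampling and without any bound on the compliance effect. For finite outcome sets, its gain has the best order available to convex weights near interior laws with no compliance effect. Corollary 1 gives the exact first-order limit for all estimators. The estimator that reaches this limit is a theoretical device, since $\sqrt{\log n}$ is small at practical sample sizes.

We have not treated covariates or always-takers. The sharp constant is proved only for finite outcome sets, and for convex weights we have found the order but not the constant. The score identity behind Lemma 2 uses only that the estimand is a ratio of differences of means, so it offers a starting point for these extensions.
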